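# A logarithmic price for frequency uncertainty in open-qubit state preparation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A qubit that decays at rate $\gamma$ and is driven by one unbounded transverse field can be steered from its ground state to any pure state with error $O(\alpha)$, $\alpha=\gamma/\omega_0$, if its frequency $\omega_0$ is known. We determine how far this limit extends to open-loop protocols that must serve every frequency in $[\omega_0,(1+\delta)\omega_0]$. We use the standard GKSL model, allow any duration and amplitude, and fix a pure target that a rotation about the control axis alone cannot produce. For every fixed $\delta>0$, the optimal error is of order $\alpha\ln(1/\alpha)$ as $\alpha\to0$. For a band that depends on $\alpha$, it is $O(\alpha)$ if and only if $\delta\ln(1/\alpha)$ is bounded. It is asymptotically equal to the error at a known frequency, including the leading constant, if and only if $\delta\ln(1/\alpha)\to0$.

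---

A strong field rotates a qubit about the control axis as fast as one likes. Motion toward that axis requires free precession, during which the qubit can decay. Lokutsievskiy and Pechen showed that this leaves an unreachable layer of thickness of order $\gamma/\omega$ in the Bloch ball [1]. Abraamian, Lokutsievskiy and Pechen then found the exact boundary of this layer and a control that follows it [2].

That control depends on the transition frequency $\omega$. In a spin ensemble, or for an imperfectly calibrated qubit, one waveform has to work for many frequencies. For closed systems this is possible to any accuracy, both with two controls [3,4] and, under a condition on the band, with one bounded control [5]. With relaxation, such pulses have been optimized numerically [6]. General bounds are known for state preparation under decoherence [7], for open-system transfer times [8], and for robust gates [9,10]. We know of no earlier result that decides whether the error $O(\gamma/\omega)$ survives a frequency spread when duration and amplitude are both free.

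Here we answer this question for the model of [1,2],
$$
\dot\rho=-\frac{\mathrm i}2[\omega\sigma_z+u\sigma_x,\rho]+\gamma(n+1)\mathcal D[\sigma^-]\rho+\gamma n\,\mathcal D[\sigma^+]\rho,\qquad \rho(0)=|g\rangle\langle g|, \tag{1}
$$
where $\mathcal D[\sigma]\rho=\sigma\rho\sigma^\dagger-\frac12\{\sigma^\dagger\sigma,\rho\}$. In units of the lowest frequency, $\omega\in I=[1,1+\delta]$ and $\gamma=\alpha$. The relevant parameter turns out to be
$$
\boxed{\lambda=\delta\ln(1/\alpha).}
$$
For pure targets outside the plane $r_x=0$, we prove the following.

1. On any fixed band of positive width, every protocol has error at least of order $\alpha\ln(1/\alpha)$, even on average over the band (Theorem 2).
2. Pulse trains achieve error $O(\alpha(1+\lambda))$, so this order is optimal (Theorem 2).
3. The leading-order error at a known frequency can be attained on the whole band exactly when $\lambda\to0$. Its order $\alpha$ can be attained exactly when $\lambda$ is bounded (Theorem 3).

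To state these results, write (1) in Bloch coordinates:
$$
\dot{\mathbf r}=(\omega\mathbf e_z+u\mathbf e_x)\times\mathbf r-\alpha\Lambda(\mathbf r-N)-2\alpha n\Lambda\mathbf r, \tag{2}
$$
with $\Lambda=\operatorname{diag}(\frac12,\frac12,1)$ and $N=-\mathbf e_z$. A *protocol* consists of a duration $T$, a real control $u\in L^1(0,T)$, and an integrable incoherent control $n\ge0$. The pair $(T,u)$ is the same for all $\omega$. The lower bounds allow $n$ to depend measurably on $\omega$, and the constructions use $n=0$. For a pure target $\chi$ with Bloch vector $\mathbf m$, set
$$
\operatorname{err}(\omega)=1-\langle\chi|\rho_\omega(T)|\chi\rangle,\qquad 
\varepsilon(\alpha,\delta)=\inf_{\text{protocols}}\ \sup_{\omega\in I}\operatorname{err}(\omega).
$$
If $m_x=0$, a single short pulse gives $\varepsilon=0$. For the remaining targets, the case $\delta=0$ is covered by earlier work.

**Theorem 1** (see [1, Theorem 3]). *At a known frequency, the reachable set contains the ball $|\mathbf r|\le1-\pi\alpha/4$. Every pure state with $m_x\ne0$ lies at a distance of order $\alpha$ from the reachable set.*

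*The error on a fixed band*—An arbitrarily narrow fixed band changes this order.

**Theorem 2.** *(a) There is an absolute constant $C$ such that, for every pure target, $\delta\ge0$ and $0<\alpha\le\frac12$,*
$$
\varepsilon(\alpha,\delta)\le C\alpha\bigl(1+\delta\ln(1/\alpha)\bigr).
$$
*(b) Let $m_x\neq0$ and $\delta>0$. There are $c,\alpha_0>0$, depending only on $\mathbf m$ and $\delta$, such that for $\alpha<\alpha_0$ every protocol satisfies*
$$
\boxed{\frac1\delta\int_I\operatorname{err}(\omega)\,d\omega\ \ge\ c\,\alpha\ln\frac1\alpha .}
$$

The logarithm comes from causality. The solution of
$$
\dot\psi=-\mathrm i\bigl(\omega|e\rangle\langle e|+\tfrac u2\sigma_x\bigr)\psi,\qquad\psi(0)=|g\rangle, \tag{3}
$$
is entire in $\omega$ and bounded in the lower half-plane $\mathbb C_-$. On the imaginary axis its Bloch vector stays in the plane $r_x=0$, away from the target. As in the Bode–Fano theory of matching [11], high accuracy on $I$ then forces a logarithmically large time integral of the excited population $p_e$.

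This does not yet bound the error. The loss of purity is governed by $\int p_e^2\,dt$, and a long weak drive can make $\int p_e\,dt$ huge while $\int p_e^2\,dt$ stays small. The main work, done in the Supplementary material, is to show that such drives cannot remove the logarithm.

*The calibration threshold*—Define
$$
W(\mathbf m)=\frac14\int_0^{\arcsin|m_x|}\min_\theta\frac{(1+\cos\beta\,\sin\theta)^2}{|\cos\theta|}\,d\beta . \tag{4}
$$
The minimum is attained at $\sin\theta=-4\cos\beta/(1+\sqrt{1+8\cos^2\beta})$. This solves the boundary equation of [2] on the Bloch sphere at $\alpha=0$. For $m_x\ne0$ we have $W>0$.

**Theorem 3.** *Let $m_x\ne0$, let $\alpha_k\to0$, and let $\delta_k\ge0$ be arbitrary. Put $\varepsilon_k=\varepsilon(\alpha_k,\delta_k)$ and $\lambda_k=\delta_k\ln(1/\alpha_k)$. Then*

*(a) $\liminf\varepsilon_k/\alpha_k\ge W(\mathbf m)$;*

*(b) $\varepsilon_k/\alpha_k\to W(\mathbf m)$ if and only if $\lambda_k\to0$;*

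*(c) $\varepsilon_k/\alpha_k$ is bounded if and only if $\lambda_k$ is bounded.*

In particular, $\varepsilon(\alpha,0)\sim W\alpha$. A pulse whose final state moves to first order in $\omega$ acquires an error of order $\delta^2$, so it keeps this accuracy only for $\delta=o(\sqrt\alpha)$. The prepulse constructed in the Appendix extends the tolerance to $\delta=o(1/\ln(1/\alpha))$, and no protocol extends it further.

*Conclusions*—For pure targets with $m_x\ne0$, the $O(\gamma/\omega)$ limit of [1,2] tolerates a relative frequency uncertainty of order $1/\ln(\omega/\gamma)$ and no more. Two questions remain open. We have not found the best constant in Theorem 2(b). When $\delta\to0$ and $\lambda\to\infty$, we prove that $\varepsilon/\alpha\to\infty$ and $\varepsilon/\alpha=O(\lambda)$, but not a matching lower rate.

## Appendix: Derivation of the robust protocols

Throughout, $n=0$. We allow instantaneous rotations about the $x$-axis, since short pulses approximate them uniformly on $I$. In the basis $(|g\rangle,-\mathrm i|e\rangle)$ they are exactly the real rotation matrices. Write $F^\sharp(\omega)=\overline{F(-\bar\omega)}$, componentwise in this basis.

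The first lemma adapts the Shinnar–Le Roux recursion [12].

**Lemma 1.** *Let $\Psi:\mathbb C_-\to\mathbb C^2$ be analytic, with $\|\Psi\|\le1$ and $\Psi^\sharp=\Psi$. For each $\kappa>0$ there is a finite pulse train such that*
$$
\langle\phi|\rho_\omega(T)|\phi\rangle\ge|\langle\phi,\Psi(\omega-\mathrm i\alpha/2)\rangle|^2-\kappa
$$
*for all $\omega\in I$ and all unit vectors $\phi$.*

*Proof.* Fix a step $\tau>0$ and put $\Psi_0(z)=\Psi\bigl(\frac{2}{\mathrm i\tau}\frac{1-z}{1+z}\bigr)$ for $|z|<1$. This function is real for real $z$. Given $\Psi_j$, choose a real rotation $O_j$ for which $O_j^{-1}\Psi_j(0)$ has zero second component. Define $\Psi_{j+1}=(A_{j+1},B_{j+1})$ by
$$
\Psi_j=O_jZ\Psi_{j+1},\qquad Z=\operatorname{diag}(1,z).
$$
The maximum principle gives $\|\Psi_{j+1}\|\le1$. Moreover, $\|\Psi_{j+1}\|^2-\|\Psi_j\|^2=(1-|z|^2)|B_{j+1}|^2$. Hence $B_j\to0$ pointwise, and so locally uniformly. The product $U_j=O_0Z\cdots O_{j-1}Z$ is a contraction, and therefore
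$$
|\langle\phi,\Psi_0\rangle|\le|\langle\phi|U_j|g\rangle|+|B_j|.
$$
Apply the rotations $O_{j-1},\dots,O_0$ at intervals $\tau$. At $z=e^{-\mathrm i(\omega-\mathrm i\alpha/2)\tau}$, the matrix $U_j$ is the no-emission propagator of (1). Thus $\rho_\omega(T)\ge U_j|g\rangle\langle g|U_j^\dagger$. As $\tau\to0$, $\Psi_0(z)\to\Psi(\omega-\mathrm i\alpha/2)$ uniformly on $I$. Take $\tau$ small and then $j$ large. ∎

*Proof of Theorem 2(a).* For $\xi>0$ put $p(\xi)=\min\{\frac12,\alpha+\operatorname{dist}(\xi,I)^2\}$. Let $A$ be an outer function on $\mathbb C_-$ with $|A(\xi)|=1-p(\xi)$ and $|A(-\xi)|=p(\xi)$. Then $|A|+|A^\sharp|$ equals $1$ on the real line and is at most $1$ in $\mathbb C_-$. So Lemma 1 applies to
$$
\Psi=A\chi+A^\sharp\bar\chi .
$$
Since $|\langle\chi,\Psi\rangle|\ge2|A|-1$, we have $1-|\langle\chi,\Psi\rangle|^2\le-4\ln|A|$. For $\omega\in I$, the Poisson formula gives
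$$
-\ln|A(\omega-\mathrm i\alpha/2)|\le\frac\alpha{2\pi}\int_0^\infty\left[\frac{2p(\xi)}{(\xi-\omega)^2+\alpha^2/4}+\frac{\ln(1/p(\xi))}{(\xi+1)^2}\right]d\xi .
$$
The first term integrates to $O(1)$, because $p\le\alpha+\min\{1,(\xi-\omega)^2\}$. The second contributes at most $\lambda$ on $I$ and $O(1)$ elsewhere. ∎

*Proof that $\limsup\varepsilon/\alpha\le W$ when $\alpha,\lambda\to0$.* The substitution $u\mapsto-u$ lets us assume $m_x>0$.

**1. The main pulse.** Consider (3) at $\omega=1$, with Bloch vector $(\sin\beta,\cos\beta\cos\theta,\cos\beta\sin\theta)$. Then
$$
\dot\beta=-\cos\theta,\qquad \dot\theta=u-\tan\beta\sin\theta .
$$
Fix a small $\beta_0>0$. Increase $\beta$ from $0$ to $\arcsin m_x$, using $\theta=\pi$ on the first and last stretches of length $\beta_0$. In between, use the minimizer in (4) with $\cos\theta<0$. End with a rotation to $\mathbf m$.

This takes a finite time and gives $\int p_e^2\,dt\le W+\beta_0/2$. Denote the propagator at frequency $\omega$ by $U(\omega)$. Near $\omega=1$,
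$$
\chi_\omega:=U(\omega)^{-1}\chi\ \parallel\ (1,f(\omega)),
$$
where $f$ is analytic and $f(1)=0$. Define $f$ near $-1$ by $f=f^\sharp$. Constants below may depend on this fixed pulse.

**2. A causal approximation of $f$.** We use a quenching function of Carleman type [13]. Let $I'=[1-\delta,1+2\delta]$ and
$$
Q(\omega)=\exp\left(-\frac{\ln(1/\alpha)}\pi\int_{I'\cup-I'}\frac{d\xi}{\mathrm i(\omega-\xi)}\right),\qquad B(\omega)=\frac{\omega^2-1}{(\omega-\mathrm i)^2}.
$$
In $\mathbb C_-$ we have $|Q|\le1$ and $|1-Q|\le C\lambda/\operatorname{dist}(\omega,\pm I')$. On $\pm I'$ we have $|Q|=\alpha$.

Take a fixed smooth cutoff $\phi$, equal to $1$ near $\pm1$ and supported where $f$ is defined. Put
$$
F=\phi f(1-Q)+QBK,
$$
where $K$ is the Cauchy transform that solves $\bar\partial K=-\mathbf 1_{\mathbb C_-}f(1-Q)\bar\partial\phi/(QB)$. The right side is $O(\lambda)$ and is supported in a fixed compact set, so $|K|\le C\lambda$. Thus $F$ is analytic in $\mathbb C_-$, and
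$$
|F(\omega)|\le C\min\{\lambda,|\omega-1|,|\omega+1|\},\qquad |F-f|\le C\alpha\ \text{ on }\pm I'.
$$
Replacing $F$ by $(F+F^\sharp)/2$ preserves these bounds. Treating $\xi\in I'$ and $\xi\notin I'$ separately, we get
$$
|F(\xi)-f(\omega)|\le C\min\{\lambda,|\xi-\omega|\}+C\alpha
$$
for $\omega\in I$ and almost every real $\xi$. Let $\mathsf P$ denote the Poisson average at $\omega-\mathrm i\alpha/2$. Then, uniformly on $I$,
$$
\mathsf P|F-f(\omega)|^2\le C\alpha(\lambda+\alpha)=o(\alpha). \tag{5}
$$

**3. The prepulse.** Let $A=A^\sharp$ be outer with $|A|^2=(1+|F|^2)^{-1}$ on $\mathbb R$, and put $\Psi=A\cdot(1,F)$. At $\omega-\mathrm i\alpha/2$ the value of $F$ is $\mathsf PF$. Jensen's inequality and (5) give
$$
-\ln\|\Psi\|^2\le\ln\frac{1+\mathsf P|F|^2}{1+|\mathsf PF|^2}\le\mathsf P|F-f(\omega)|^2=o(\alpha),\qquad|\mathsf PF-f(\omega)|^2=o(\alpha).
$$
By Lemma 1, some pulse train prepares $\chi_\omega$ with error $o(\alpha)$ on all of $I$.

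Now apply the main pulse. Let $\chi_\omega(t)$ be the closed trajectory from $\chi_\omega$ to $\chi$. The actual state stays within $o(1)$ of it, so
$$
\frac d{dt}\langle\chi_\omega(t)|\rho_\omega|\chi_\omega(t)\rangle=\alpha\langle\chi_\omega(t)|\mathcal D[\sigma^-]\rho_\omega|\chi_\omega(t)\rangle=-\alpha\,(p_e^2+o(1)).
$$
Since $\delta\to0$, the final error is at most $\alpha(W+\beta_0/2+o(1))$. Finally, $\beta_0$ was arbitrary. ∎

---

# Supplementary material

This part proves the lower bounds. We write $\omega=\xi-\mathrm i\eta$ with $\eta\ge0$. Let $\chi^\perp$ be a unit vector orthogonal to $\chi$. The Hilbert transform is $\mathsf Hf(\xi)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(\xi')}{\xi-\xi'}d\xi'$.

We use two classical facts [14]. First, a function of bounded variation on $\mathbb R$ is a Fourier multiplier on $L^p$, $1<p<\infty$, with norm at most $C_p$ times the sum of its supremum and its variation. This covers $\mathsf H$ and all Fourier projections onto intervals. Second, real test functions satisfy Cotlar's identity $(\mathsf Hf)^2-f^2=2\mathsf H(f\,\mathsf Hf)$.

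## I. Reduction to a closed system

Let $\mathbf b(t,\omega)$ be the Bloch vector of the normalized solution of (3). It obeys
$$
\dot{\mathbf b}=(\xi\mathbf e_z+u\mathbf e_x)\times\mathbf b-\eta(\mathbf e_z-b_z\mathbf b),\qquad\mathbf b(0)=N. \tag{6}
$$
Put $a=|\mathbf b-N|$ and $s=b_y+\mathrm ib_x$. Then
$$
1+b_z=\tfrac12a^2,\qquad a^2=|s|^2+\tfrac14a^4,\qquad 4\ln\|\psi(T,\omega)\|=-\eta\int_0^Ta^2dt. \tag{7}
$$
If $\xi=0$, then $b_x\equiv0$. Since $|\langle\chi^\perp,\psi\rangle|=\frac12|\mathbf b-\mathbf m|\,\|\psi\|$, and likewise for $\chi$ with $-\mathbf m$,
$$
|\langle\chi^\perp,\psi\rangle|,\ |\langle\chi,\psi\rangle|\ \ge\ \tfrac12|m_x|\,\|\psi\|\quad\text{on the imaginary axis.} \tag{8}
$$

Given a protocol, prepend idle time if necessary. Then relabel its last $1/\alpha$ units of time as $[0,T]$, with $T=1/\alpha$. Put $a_{\rm o}=|\mathbf r-N|$ for the open trajectory. Angle brackets denote the average over $I$, or the value at $1$ if $\delta=0$.

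**Lemma 2.** *For every $\xi\in I$,*
$$
\operatorname{err}(\xi)\ge\frac\alpha{16}\int_0^Te^{-\alpha(T-t)}a_{\rm o}^4\,dt. \tag{9}
$$
*There are a control for (6) on $[0,T]$ and a function $q\ge0$ on $I$ such that, with an absolute constant $C$,*
$$
a(t,\xi)\le a_{\rm o}(t,\xi)+q(\xi),\qquad|\mathbf b(T,\xi)-\mathbf m|\le q(\xi),\qquad\langle q^4\rangle\le C\langle\operatorname{err}\rangle. \tag{10}
$$

*Proof.* Let $D=\det\rho=(1-|\mathbf r|^2)/4$. Equation (2) gives
$$
\dot D\ge-\alpha D+\tfrac\alpha4(1+r_z)^2+\tfrac\alpha2n|\mathbf r|^2 .
$$
We have $D(T)\le\operatorname{err}$ and $a_{\rm o}^2\le2(1+r_z)$, which proves (9). The same inequality gives $D\le3\operatorname{err}$ on $[0,T]$. If $\operatorname{err}\le1/24$, then $|\mathbf r|^2\ge\frac12$, and so $\alpha\int n\,dt\le C\operatorname{err}$.

By (9), some $t_0\in[0,T]$ satisfies $\langle a_{\rm o}(t_0,\cdot)^4\rangle\le C\langle\operatorname{err}\rangle$. In (6), use zero control before $t_0$ and the given $u$ afterwards. For $t\ge t_0$, comparison with (2) and Hölder's inequality give
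$$
|\mathbf b-\mathbf r|\le a_{\rm o}(t_0)+\alpha\int_0^T(a_{\rm o}+2n)\,dt\le a_{\rm o}(t_0)+C\operatorname{err}^{1/4}.
$$
The resulting bound on $|\mathbf b-\mathbf r|$ holds trivially if $\operatorname{err}>1/24$. Finally, $|\mathbf r(T)-\mathbf m|^2\le4\operatorname{err}$. Take $q=a_{\rm o}(t_0)+C'\operatorname{err}^{1/4}$. ∎

## II. Removal of the linear response

We now separate from $\ln\|\psi\|$ a harmonic function that accounts for weak drives. The idea parallels the use of regularized determinants [15]. The estimates must be independent of the size of $u$.

Fix $\omega_1\in I$, and mark quantities at this frequency by a tilde. Suppose $\int_0^T\tilde a^4dt\le C_0E$, where $E\ge1$. Extend $a$, $s$, $\tilde a$, $\tilde b_x$ and $\tilde b_y$ by zero outside $[0,T]$. In this section all norms are taken in time. Define the real distribution
$$
v=\partial_t\tilde b_y-\omega_1\tilde b_x,
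$$
which equals $-u\tilde b_z$ on $(0,T)$.

Let $J$ be empty or a compact interval in $(0,\infty)$. Let $\Pi_{\pm J}$ project onto the modes $e^{-\mathrm i\nu t}$ with $\nu\in\pm J$, and put $\Pi=1-\Pi_J-\Pi_{-J}$. On $\Omega=\mathbb C_-\cup\operatorname{int}J$ define
$$
w(\cdot,\omega)=\Pi(\partial_t+\mathrm i\omega)^{-1}v,\qquad
\Theta(\omega)=\eta\|w\|_2^2=\frac1{2\pi}\int_{\nu\notin\pm J}\frac{\eta\,|\hat v(\nu)|^2}{|\omega-\nu|^2}\,d\nu .
$$
The function $\Theta$ is harmonic in a neighborhood of $\Omega$. By (7),
$$
S:=4\ln\|\psi(T,\omega)\|+\Theta=\eta\bigl(\|w\|_2^2-\|a\|_2^2\bigr). \tag{11}
$$

**Lemma 3.** *The following bounds hold with constants independent of $u$, $T$ and $E$, uniformly for bounded $\omega_1$ and $C_0$.*

*(i) Uniformly for bounded $\omega$ with $\eta\ge0$, one can write, on the whole time axis,*
$$
s=\sigma+M_1,\qquad(\partial_t+\mathrm i\omega)\sigma=v+M_2,\qquad\|M_j\|_p^p\le C(E+\|a\|_4^4)\quad(p=\tfrac43,2,4).
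$$

*(ii) Locally uniformly in $\Omega$, $\|w\|_4^4\le CE$ and $\|\Pi s-w\|_p^p\le C(E+\|a\|_4^4)$ for $p=\frac43,2$.*

*(iii) Locally uniformly in $\Omega$, $S\le CE$. If $J$ is empty, also $S\ge-C(E+\|a\|_4^4)$.*

*Proof.* (i) By (6), $\dot s+\mathrm i\omega s=-ub_z+\eta(1+b_z)s$. On $[0,T]$ put
$$
M_1=b_y(1+\tilde b_z)-\tilde b_y(1+b_z).
$$
Differentiation gives
$$
\dot M_1=-u(b_z-\tilde b_z)+(\xi b_x+\eta b_zb_y)(1+\tilde b_z)-\omega_1\tilde b_x(1+b_z)+\eta\tilde b_y(1-b_z^2).
$$
Hence $u$ enters the equation for $\sigma=s-M_1$ only through $v$. By (7), $|M_1|+|M_2|\le C(a^3+\tilde a^3)$ on $[0,T]$.

Set $\sigma=0$ for $t<0$ and $\sigma=(\sigma(T)-\tilde b_y(T))e^{T-t}$ for $t>T$. The jump of $\sigma$ at $T$ then matches the point mass of $v$, and $|M_j|\le Ce^{T-t}$ for $t>T$. The norm bounds follow because $a,\tilde a\le2$.

(ii) The symbols $1/(\omega-\nu)$ and $\nu/(\omega-\nu)$, cut off to $\nu\notin\pm J$, have bounded variation, locally uniformly in $\Omega$. Apply the multiplier theorem to $w$ and to
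$$
\Pi s-w=\Pi M_1+\Pi(\partial_t+\mathrm i\omega)^{-1}M_2 .
$$

(iii) By (7) and (ii),
$$
\|a\|_2^2\ge\|\Pi s\|_2^2+\tfrac14\|a\|_4^4\ge\|w\|_2^2-CE^{1/4}(E+\|a\|_4^4)^{3/4}+\tfrac14\|a\|_4^4\ge\|w\|_2^2-C'E .
$$
The last step is Young's inequality. It needs no bound on $a$ at complex frequencies. If $J$ is empty, then $\Pi s=s$, and expanding $\|w+(s-w)\|_2^2$ gives the opposite estimate. ∎

## III. Lower bound on a fixed band

In this section, constants depend only on $\delta>0$ and $\mathbf m$.

**Theorem A.** *Let $m_x\ne0$. For any $T>0$ and any real $u\in L^1(0,T)$ in (6), put*
$$
\mathbf d(\xi)=\mathbf b(T,\xi)-\mathbf m,\qquad E=1+\int_I\!\int_0^Ta^4\,dt\,d\xi+T\int_I|\mathbf d|^4d\xi .
$$
*Then $\int_I|\mathbf d|^4d\xi\ge e^{-CE}$.*

Fix nondegenerate compact intervals $I_1\subset\operatorname{int}J$ and $J\subset\operatorname{int}I$. Choose a nonzero $\varphi\in C_c^\infty(\operatorname{int}I_1)$ with $\varphi\ge0$. Choose $\varphi_1\in C_c^\infty(\operatorname{int}I)$ equal to $1$ near $J$. Apply Section II with some $\omega_1$ for which $\int\tilde a^4dt\le E/\delta$.

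We need two lemmas. The first bounds the resonant part of the drive. It is a velocity-averaging estimate in the spirit of [16].

**Lemma 4.** *With norms in time,*
$$
\|\Pi_{\pm J}v\|_2^2\le CE,\qquad\sup_{\tau\in\mathbb R}\Big\|\int e^{\mathrm i\xi\tau}\varphi_1(\xi)\,\Pi_Js(\cdot,\xi)\,d\xi\Big\|_2^2\le CE .
$$

*Proof.* Let $v_J=\Pi_Jv\in L^2$. For all real $\xi$, define
$$
f_1=\varphi_1\Pi_J\sigma,\qquad f_2=(1-\varphi_1)(\partial_t+\mathrm i\xi)^{-1}v_J,\qquad G=\varphi_1\Pi_JM_2 .
$$
Then $(\partial_t+\mathrm i\xi)(f_1+f_2)=v_J+G$. With norms over the $(t,\xi)$-plane, Lemma 3(i) gives
$$
\|f_1\|_4^4+\|G\|_{4/3}^{4/3}+\|G\|_2^2\le CE .
$$
Also $\|f_2\|_2\le C\|v_J\|_2$, because $1-\varphi_1$ vanishes near $J$.

Let $F(\tau)=\frac1{2\pi}\int e^{\mathrm i\xi\tau}(f_1+f_2)\,d\xi$, and define $\check G$ in the same way. Both are square-integrable functions of $\tau$ with values in $\Pi_JL^2$. On this space $\partial_t$ is bounded and skew-adjoint. The equation becomes
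$$
\partial_\tau F=-\partial_tF+\check G\quad(\tau\ne0),\qquad F(0^+)-F(0^-)=v_J .
$$
Thus $F$ vanishes at $\pm\infty$, and $\partial_\tau\|F\|_2^2=2\operatorname{Re}\langle F,\check G\rangle$ for $\tau\ne0$.

Integrate over the half-line that starts at $\tau$ and avoids $0$. Let $P$ be the Fourier projection in $\xi$ onto that half-line. Plancherel's theorem and the multiplier theorem give
$$
\|F(\tau)\|_2^2\le C|\langle P(f_1+f_2),G\rangle|\le C\bigl(\|f_1\|_4\|G\|_{4/3}+\|f_2\|_2\|G\|_2\bigr)\le C\bigl(E+E^{1/2}\|v_J\|_2\bigr).
$$
Letting $\tau\to0^\pm$ yields $\|v_J\|_2^2\le CE$, and then $\sup_\tau\|F\|_2^2\le CE$. The bound for $-J$ follows because $v$ is real.

To obtain the second claim, note that
$$
\varphi_1\Pi_Js=\varphi_2(f_1+f_2)-\varphi_2f_2+\varphi_1\Pi_JM_1
$$
for a fixed test function $\varphi_2$ equal to $1$ on $I$. The transform of the first term is the convolution of $F$ with an integrable function. The other two terms have compact $\xi$-support and squared $L^2$ norm $O(E)$, so the Cauchy–Schwarz inequality handles them. ∎

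The second lemma is the central step. It is a virial estimate of Morawetz type [17], based on a cubic functional that the control leaves unchanged.

**Lemma 5.** *With norms in time and $\mathbf b$ evaluated at $t=T$,*
$$
\left|\int\varphi^3\Bigl(\|a\|_2^2-\|w\|_2^2+\mathbf m\cdot(\mathbf b\times\partial_\xi\mathbf b)\Bigr)d\xi\right|\le CE .
$$

*Proof.* Primes denote $\partial_\xi$. At each time put $\mathbf f=\varphi\mathbf b$, $\mathbf h=\mathsf H\mathbf f$, and
$$
\boxed{\mathcal V(t)=\int\mathbf f\cdot(\mathbf h\times\mathbf h')\,d\xi .}
$$
Clearly $\mathcal V(0)=0$.

**1. The time derivative.** Let $\mathbf k=\xi\mathbf e_z+u\mathbf e_x$ and $\mathbf c=\frac1\pi\mathbf e_z\times\int\mathbf f\,d\xi$. Since $\mathsf H(\xi f)=\xi\mathsf Hf-\frac1\pi\int f$,
$$
\dot{\mathbf f}=\mathbf k\times\mathbf f,\qquad\dot{\mathbf h}=\mathbf k\times\mathbf h-\mathbf c,\qquad\dot{\mathbf h}'=\mathbf k\times\mathbf h'+\mathbf e_z\times\mathbf h .
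$$
The common rotation does not change the triple product. The term with $\mathbf c$ vanishes, because $\partial_\xi\mathsf H$ is symmetric and so $\int\mathbf h'\times\mathbf f=0$. Hence
$$
\dot{\mathcal V}=\int\bigl[f_z(h_x^2+h_y^2)-h_z(f_xh_x+f_yh_y)\bigr]d\xi .
$$
Substitute $f_z=-\varphi+\frac12\varphi a^2$. Since $\mathsf H$ is bounded on $L^2$ and $L^4$, the second summand contributes $O(\int_Ia^4d\xi)$. Therefore
$$
\mathcal V(T)=-\int\mathcal Q(s)\,dt+O(E),\qquad
\mathcal Q(s)=\int\varphi|\mathsf H(\varphi s)|^2d\xi-\operatorname{Re}\int(\mathsf H\varphi)\,\varphi\bar s\,\mathsf H(\varphi s)\,d\xi. \tag{12}
$$

**2. Two properties of $\mathcal Q$.** By Cotlar's identity and the skew symmetry of $\mathsf H$, we have $\mathcal Q(s)=\int\varphi^3|s|^2d\xi-\mathcal K(s)$, where
$$
\mathcal K(s)=\frac3{2\pi}\iint\varphi(\xi_1)\varphi(\xi_2)\frac{\mathsf H\varphi(\xi_1)-\mathsf H\varphi(\xi_2)}{\xi_1-\xi_2}\,\overline{s(\xi_1)}s(\xi_2)\,d\xi_1d\xi_2 .
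$$
This kernel is smooth and is supported in $I_1\times I_1$.

Next, $\mathcal Q$ vanishes on $1/(\xi-\nu)$ for real $\nu\notin J$. Indeed, let $f=\varphi/(\xi-\nu)$. Then $\mathsf H\varphi=(\xi-\nu)\mathsf Hf-\frac1\pi\int f$, and so $\mathcal Q=\frac1\pi\int f\cdot\int f\,\mathsf Hf=0$. Every time-frequency component of $w$ is a multiple of such a function. Plancherel's theorem gives
$$
\int\mathcal K(w)\,dt=\int\varphi^3\|w\|_2^2\,d\xi. \tag{13}
$$

**3. Replacing $s$ by $w$.** The form $\mathcal K$ acts only in $\xi$. Hence $\int\mathcal K(s)\,dt$ is the sum of the contributions of $\Pi_Js$, $\Pi_{-J}s$ and $\Pi s$.

The first is $O(E)$ by Lemma 4, since the kernel has an integrable Fourier transform and $\varphi_1=1$ on $I_1$.

For the second, write $\Pi_{-J}s=\Pi_{-J}[(\partial_t+\mathrm i\xi)^{-1}(v+M_2)+M_1]$. The intervals $I_1$ and $-J$ are separated. By Lemmas 3 and 4, the squared norm of this function in $L^2(\mathbb R\times I_1)$ is $O(E)$.

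For the third, the kernel is bounded, so Lemma 3(ii) gives
$$
\Big|\int\bigl(\mathcal K(\Pi s)-\mathcal K(w)\bigr)dt\Big|\le C\bigl(\|w\|_4\|\Pi s-w\|_{4/3}+\|\Pi s-w\|_2^2\bigr)\le CE,
$$
with norms over $\mathbb R\times I_1$. Combining these estimates with (7), (12) and (13), we obtain
$$
\mathcal V(T)=-\int\varphi^3\bigl(\|a\|_2^2-\|w\|_2^2\bigr)d\xi+O(E). \tag{14}
$$

**4. The value at $T$.** Now take norms in $\xi$, over $I$ in the case of $\mathbf d$. Differentiating (6) in $\xi$ gives $|\mathbf d'|\le\int_0^Ta\,dt$. Thus $\|\mathbf d'\|_4\le T^{3/4}E^{1/4}$. Since $\|\mathbf d\|_4^4\le E/T$, we get $\|\mathbf d\|_4^3\|\mathbf d'\|_4\le E$.

Split vectors into components along $\mathbf m$ and orthogonal to it. Then
$$
\mathcal V(T)=\mathbf m\cdot\int\bigl(f_\parallel\,\mathbf h_\perp\times\mathbf h_\perp'+h_\parallel\,\mathbf h_\perp'\times\mathbf f_\perp+h_\parallel'\,\mathbf f_\perp\times\mathbf h_\perp\bigr)d\xi,
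$$
where $f_\parallel=\varphi-\frac12\varphi|\mathbf d|^2$ and $\mathbf f_\perp=\varphi\mathbf d_\perp$. Replace $(f_\parallel,h_\parallel)$ by $(\varphi,\mathsf H\varphi)$. By Hölder's inequality, this changes the value by at most $C\|\mathbf d\|_4^3(\|\mathbf d\|_4+\|\mathbf d'\|_4)\le CE$.

After this replacement the third term is $O(1)$. By antisymmetry, the second is a pairing with the commutator of $\partial_\xi\mathsf H$ and multiplication by $\mathsf H\varphi$. The Fourier kernel of this commutator is bounded by $C|\tau-\tau'|\,|\hat\varphi(\tau-\tau')|$, so it is bounded on $L^2$. Hence the second term is $O(1)$ as well.

In the first term, replace $\mathbf h_\perp\times\mathbf h'_\perp$ by $\mathbf f_\perp\times\mathbf f'_\perp$. Up to a constant factor, the difference has Fourier kernel $\hat\varphi(\tau-\tau')\,\tau'(\operatorname{sgn}\tau\operatorname{sgn}\tau'-1)$, which obeys the same bound. It follows that
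$$
\mathcal V(T)=\int\varphi^3\,\mathbf m\cdot(\mathbf b\times\mathbf b')\,d\xi+O(E).
$$
Together with (14), this proves the lemma. ∎

*Proof of Theorem A.* All states are now evaluated at $t=T$. Put $\ell=-\ln\int_I|\mathbf d|^4d\xi$. It is finite by (8) and analyticity, and we may assume $\ell>0$.

Fix a compact segment $\Sigma$ of the negative imaginary axis. Choose smooth bounded domains $D_1,D_2\subset\mathbb C_-$ whose closures meet $\mathbb R$ exactly in $I_1$, with $\Sigma\subset D_1$ and $\Sigma\subset\partial D_2$. By Lemma 3, $S\le CE$ on both closures. On $I_1$ we have $S=0$.

The function
$$
S+\ln\bigl(|\mathbf b-\mathbf m|^4/16\bigr)=4\ln|\langle\chi^\perp,\psi\rangle|+\Theta
$$
is subharmonic and is at most $CE$ on $\partial D_1$. On $I_1$ it equals $\ln(|\mathbf d|^4/16)\le0$. For poles in $\Sigma$, the Poisson kernel of $D_1$ is bounded below by a positive constant. Jensen's inequality and (8) therefore give
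$$
S\le CE-c\ell\quad\text{on }\Sigma. \tag{15}
$$

Next consider the smooth function $V=S+\mathbf m\cdot\mathbf b-1\le S$. In terms of the meromorphic ratio
$$
\mu(\omega)=\frac{\langle\chi^\perp,\psi(T,\omega)\rangle}{\langle\chi,\psi(T,\omega)\rangle}, \tag{16}
$$
its Laplacian is $16|\mu\mu'|^2/(1+|\mu|^2)^3$ away from the poles. So $V$ is subharmonic.

On the real axis, differentiation of (6) gives $\partial_\eta\mathbf b=-\mathbf b\times\partial_\xi\mathbf b$. By (11), the outward normal derivative on $I_1$ is
$$
\partial_nV=-\partial_\eta V=\|a\|_2^2-\|w\|_2^2+\mathbf m\cdot(\mathbf b\times\partial_\xi\mathbf b).
$$
This is the expression bounded in Lemma 5.

Let $G$ be harmonic in $D_2$, with boundary values $\varphi^3$ on $I_1$ and zero elsewhere. Green's formula and Lemma 5 give
$$
0\le\iint_{D_2}G\,\Delta V\le CE+\oint_{\partial D_2}V\,(-\partial_nG).
$$
On $I_1$ we have $|V|\le2$. On the rest of the boundary, $V\le CE$, and $c\le-\partial_nG\le C$ by Hopf's lemma. Using (15) on $\Sigma$, we conclude that $0\le CE-c\ell$. ∎

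*Proof of Theorem 2(b).* Apply Theorem A to the control from Lemma 2. By (9) and (10),
$$
E\le1+C\langle\operatorname{err}\rangle/\alpha,\qquad\int_I|\mathbf d|^4d\xi\le C\langle\operatorname{err}\rangle .
$$
Hence $\ln(1/\langle\operatorname{err}\rangle)\le C(1+\langle\operatorname{err}\rangle/\alpha)$. If $\langle\operatorname{err}\rangle\le\sqrt\alpha$, the left side is at least $\frac12\ln(1/\alpha)$, and the claim follows for small $\alpha$. If $\langle\operatorname{err}\rangle>\sqrt\alpha$, the claim is immediate. ∎

## IV. Lower bounds on a shrinking band

Let $m_x\ne0$, and consider a sequence of protocols with
$$
\alpha\to0,\qquad\delta\to0,\qquad\sup_I\operatorname{err}\le C\alpha. \tag{17}
$$
We suppress the sequence index. Constants do not depend on it.

Pass to the closed systems of Lemma 2. By (9), $\|a_{\rm o}(\cdot,\xi)\|_4\le C$ for every $\xi\in I$. Choose $\omega_1\in I$ with $q(\omega_1)^4\le C\alpha$. Then $\|\tilde a\|_4\le C$ and $\tilde{\mathbf b}(T)\to\mathbf m$.

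**Lemma 6.** *Let $\xi_0$ be real and $\omega\in\mathbb C_-$. The angle $\vartheta$ between $\mathbf b=\mathbf b(t,\omega)$ and $\mathbf b_0=\mathbf b(t,\xi_0)$ satisfies*
$$
\vartheta(t)\le|\omega-\xi_0|\int_0^te^{-\eta(t-t')/2}a(t',\xi_0)\,dt',
$$
*provided the right side is less than $1$ throughout $[0,T]$.*

*Proof.* Insert $\mathbf e_z=(\mathbf b_0-N)-\mathbf b_0$ into (6). This gives
$$
\frac d{dt}\cos\vartheta=\eta\sin^2\vartheta+(\mathbf b_0-N)\cdot\bigl[(\xi-\xi_0)\,\mathbf b\times\mathbf b_0-\eta(\mathbf b_0-\mathbf b\cos\vartheta)\bigr].
$$
The vector in square brackets has length $|\omega-\xi_0|\sin\vartheta$. Thus $\dot\vartheta\le-\frac\eta2\vartheta+|\omega-\xi_0|\,a(t,\xi_0)$ while $0<\vartheta\le1$. Integration proves the claim. ∎

**Lemma 7.** *Assume (17) and $\lambda\to\lambda_*\in(0,\infty]$. Along a subsequence, the ratios (16) converge, outside a discrete set, to a meromorphic function $\mu_\infty\not\equiv0$ on $\mathbb C_-$. For all small $\eta>0$,*
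$$
|\mu_\infty(1-\mathrm i\eta)|\le\exp\Bigl(-\frac{\lambda_*}{16\pi\eta}\Bigr). \tag{18}
$$
*In particular, $\lambda_*<\infty$.*

*Proof.* **1. A nonzero limit.** Use Lemma 3 with $J$ empty and $E=1$. Multiply $\psi(T,\cdot)$ by a scalar analytic function of modulus $e^{\Theta/4}$. The product $\Phi$ has norm $e^{S/4}$, so it is locally uniformly bounded in $\mathbb C_-$.

Fix $\omega=1-\mathrm i\eta$ with $\eta$ small. Eventually $|\omega-\omega_1|\le2\eta$. Lemma 6 with $\xi_0=\omega_1$ and the Hölder and Young inequalities give
$$
\sup_t\vartheta\le C\eta^{1/4}<1,\qquad\|\vartheta\|_4\le4\|\tilde a\|_4. \tag{19}
$$
Hence $\|a(\cdot,\omega)\|_4\le C$, and $S(\omega)\ge-C$ by Lemma 3(iii). By Montel's theorem, a subsequence of $\Phi$ has a limit that is not identically zero. By (8), neither of its components along $\chi$ and $\chi^\perp$ vanishes identically. Their ratio is $\mu_\infty$.

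**2. A region without poles.** By (10) and Chebyshev's inequality, $q>\alpha^{1/8}$ only on a set of measure $O(\delta\sqrt\alpha)$. So eventually every point of $I$ is within $\sqrt\alpha$ of some $\xi_0\in I$ with $q(\xi_0)\le\alpha^{1/8}$.

Put $d=\operatorname{dist}(\xi,I)$ and let $\eta\ge\sqrt\alpha$. Choose such a $\xi_0$ with $|\omega-\xi_0|\le d+2\eta$. Then $q(\xi_0)\le\eta^{1/4}$. Lemma 6 and (10) yield
$$
|\mathbf b(T,\omega)-\mathbf m|\le C(d+\eta)\eta^{-3/4}.
$$
If the proviso of Lemma 6 fails, this inequality holds trivially with a larger $C$.

For a small fixed $\eta_*<1$, the right side is eventually at most $1$ on the closure of
$$
D_*=\{d^{5/4}<\eta-\sqrt\alpha<\eta_*\}.
$$
There $\mu$ is analytic and $|\mu|\le|\mathbf b-\mathbf m|\le1$. On the flat side $I-\mathrm i\sqrt\alpha$ we have $|\mu|\le C\alpha^{1/8}$.

**3. A barrier.** With $Z=\mathrm i(\omega-\xi_0)-\sqrt\alpha$, define the harmonic function
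$$
\Xi(\omega)=\frac1\pi\int_I\operatorname{Re}\bigl(Z^{-1}-3\eta_*^{-1/4}Z^{-3/4}\bigr)\,d\xi_0 .
$$
Since $\operatorname{Re}Z>0$, we have $\operatorname{Re}Z^{-3/4}\ge\frac13|Z|^{-3/4}$. The first term is a Poisson integral, so $\Xi\le1$.

On the curved sides of $D_*$, $\operatorname{Re}Z^{-1}=d^{5/4}|Z|^{-2}\le|Z|^{-3/4}$. On the side $\operatorname{Re}Z=\eta_*$, $|Z|^{-1}\le\eta_*^{-1/4}|Z|^{-3/4}$. Thus $\Xi\le0$ on all these sides. The maximum principle gives $\ln|\mu|\le\Xi\ln(C\alpha^{1/8})$ in $D_*$.

For each small fixed $\eta$, eventually $\Xi(1-\mathrm i\eta)\ge\delta/(2\pi\eta)$. This proves (18). ∎

*Proof of Theorem 3.* The "if" directions follow from part (a) and the Appendix. For the remaining claims, pass to a subsequence on which $\varepsilon/\alpha$ is bounded and $\lambda$ converges in $[0,\infty]$. Take protocols whose error is at most $\varepsilon+\alpha^2$. Replace $\delta$ by $\min\{\delta,(\ln(1/\alpha))^{-1/2}\}$. This does not increase the error or change the limit of $\lambda$, so we may assume (17).

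Lemma 7 now proves the necessity in (c).

**Part (a).** Along $\tilde{\mathbf b}$, the coordinates of the Appendix satisfy $\dot\beta=-\omega_1\cos\theta$ away from $\pm\mathbf e_x$, and $\beta$ is Lipschitz. So (4) gives
$$
\frac d{dt}W(\tilde{\mathbf b})\le\omega_1\frac{\tilde a^4}{16}\quad\text{a.e.}
$$
The choice $\sin\theta=-\cos\beta$ bounds the integrand in (4) by $\sin^3\beta$. Hence $W(\tilde{\mathbf b})\le C\tilde a^4$.

Fix $L>0$ and put $\mathcal E(\tau)=\frac1{16}\int_{T-L}^{T-\tau}\tilde a^4dt$. By (9) and (10), $\mathcal E(0)\le\operatorname{err}(\omega_1)/\alpha+o(1)$. Subtracting the contribution of $[T-\tau,T]$ gives, uniformly for $0\le\tau\le L$,
$$
0\le\mathcal E(\tau)\le\frac{\operatorname{err}(\omega_1)}\alpha-W(\mathbf m)+C\tilde a(T-\tau)^4+o(1). \tag{20}
$$
Some $\tau$ has $\tilde a(T-\tau)^4\le C/L$. Pass to the limit along the sequence and then let $L\to\infty$. This proves (a).

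**Necessity in (b).** Suppose that $\varepsilon/\alpha\to W(\mathbf m)$ and $\lambda\to\lambda_*>0$. Then (20) reads $\mathcal E\le-C\mathcal E'+o(1)$. Hence
$$
\mathcal E(\tau)\le Ce^{-\tau/C}+o(1), \tag{21}
$$
with $C$ independent of $L$. We show that this exponential tail contradicts Lemma 7.

Let $U(\tau)$ be the propagator of (3) at $\omega_1$ from time $T-\tau$ to time $T$. Put
$$
P(\tau)=U(\tau)|e\rangle\langle e|U(\tau)^\dagger,\qquad P_\perp=|\chi^\perp\rangle\langle\chi^\perp| .
$$
Since $U(\tau)$ carries $\tilde{\mathbf b}(T-\tau)$ to $\tilde{\mathbf b}(T)\to\mathbf m$, we have $\|P(\tau)-P_\perp\|\le\tilde a(T-\tau)+o(1)$.

Take the subsequence of Lemma 7, and refine it so that $P$ has a weak-$*$ limit $P_\infty$ on $[0,\infty)$. By (21) and weak lower semicontinuity, $\int_\tau^\infty\|P_\infty-P_\perp\|^4\le Ce^{-\tau/C}$. Hence $e^{c\tau}(P_\infty-P_\perp)$ is integrable for some $c>0$.

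Fix a small $\eta>0$ and let $\omega=1-\mathrm i\eta$. The vectors $\phi(\tau)=U(\tau)\psi(T-\tau,\omega)/\|\psi(T,\omega)\|$ solve $\phi'=\mathrm i(\omega-\omega_1)P\phi$. By the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly to a nonzero solution of
$$
\phi'=\eta P_\infty\phi. \tag{22}
$$
By (19), its Bloch vector stays within angle $1$ of $\mathbf m$ for all $\tau$.

For complex $\eta$ with $|\eta|<c$, equation (22) has a fundamental matrix $e^{\eta\tau P_\perp}Y(\tau,\eta)$, where
$$
Y'=\eta\,e^{-\eta\tau P_\perp}(P_\infty-P_\perp)e^{\eta\tau P_\perp}Y,\qquad Y(\infty,\eta)=1 .
$$
The coefficient is integrable. Hence $Y$ exists, is analytic in $\eta$, and equals $1$ at $\eta=0$.

Write $\phi=e^{\eta\tau P_\perp}Y\phi_\infty$. For $\eta>0$, a nonzero $\chi^\perp$-component of $\phi_\infty$ would send the Bloch vector of $\phi$ to $-\mathbf m$. So $\phi_\infty\parallel\chi$, and for small $\eta>0$ outside a discrete set,
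$$
\mu_\infty(1-\mathrm i\eta)=\frac{\langle\chi^\perp,Y(0,\eta)\chi\rangle}{\langle\chi,Y(0,\eta)\chi\rangle}.
$$
The right side is analytic at $\eta=0$. By (18) it vanishes there to infinite order, so it is identically zero. This contradicts $\mu_\infty\not\equiv0$. ∎
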